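\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\So}{\mathcal{S}^{\circ}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PF}{\mathcal{P}_{F}}
\newcommand{\PB}{\mathcal{P}_{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
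\newcommand{\ind}{\mathbb{I}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\capa}{\operatorname{Cap}}

\title{Non-Acyclic GFlowNets as Entropy-Regularized RL\\ in Infinite Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Flow Networks (GFlowNets) sample from an unnormalized distribution by walking on a directed graph. On a finite graph, with or without cycles, the forward policy that matches a fixed positive backward policy is known to solve an entropy-regularized reinforcement learning (RL) problem. We solve this RL problem on every countable graph, for every backward policy and every potential-based shaping of the rewards. The optimal value is determined by the GFlowNet flow plus an explicit flow that escapes to infinity, and the known equivalence holds if and only if the second term vanishes. The worst case of this term over backward policies is a maximum flow to infinity, with the potential as capacity. With the standard rewards the equivalence fails even on a half-line, whereas any summable potential restores it on all countable graphs. For such potentials we also show that the bias caused by a discount factor $\gamma$ vanishes as $\gamma\to1$, at the optimal order $1-\gamma$ under a moment condition. The value formula extends to continuous state spaces.
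\end{abstract}

\section{Introduction}

Generative Flow Networks (GFlowNets, \citealp{bengio2021,bengio2023}) build an object by a sequence of random moves, chosen so that the result is distributed proportionally to a given reward. Once a backward policy is fixed, finding these moves on a finite acyclic graph is an entropy-regularized RL problem \citep{tiapkin2024,deleu2024,mohammadpour2024}. This equivalence is what allows standard RL algorithms to train samplers, see \citet{zykova2026} for a recent example. \citet{morozov2025} extended it to finite graphs with cycles, for a fixed, strictly positive backward policy and without discounting.

Many sample spaces are infinite: strings and programs of unbounded length, integer lattices, infinite groups. Here a policy can walk forever without repeating a state, and the entropy bonus may pay it to do so. Theories of GFlowNets on infinite spaces exclude such behavior by an assumption, such as bounded trajectory length \citep{lahlou2023}, recurrence \citep{deleu2023}, finite total flow \citep{brunswic2024}, or finite expected length \citep{korolev2026}. An RL algorithm is not bound by these assumptions, so termination has to follow from its objective. Recent work on shortest paths \citep{morozov2026} and optimal transport \citep{maksimov2026} studies a different question, the minimization of total flow. We are not aware of earlier work that determines when the equivalence with RL holds on an infinite graph.

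We answer this question as follows.
\begin{enumerate}
\item We compute the optimal value on any countable graph, for any backward policy and shaping potential, and find the unique optimal policy whenever the value is finite (Theorem~\ref{th:main}). This contains Theorem~3.13 of \citet{morozov2025} and replaces its finiteness assumption by a necessary and sufficient condition (Corollary~\ref{cor:iff}). Every real reward function with finite optimal value is covered (Proposition~\ref{prop:all}).
\item When the backward policy is also optimized, we identify the optimal value through a maximum flow problem (Theorem~\ref{th:cap}). This characterizes the potentials for which the equivalence holds with all backward policies. Summable potentials always qualify. The standard rewards fail in a broad class of infinite environments (Proposition~\ref{prop:fail}).
\item We bound the sampling bias of the discounted problem (Theorem~\ref{th:disc}). The bound has no explicit dependence on the number of states and also applies to finite graphs.
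\item We extend the value formula to continuous state spaces (Proposition~\ref{prop:cont}).
\end{enumerate}

\section{Background}

\subsection{GFlowNets}

We use the notation of \citet{morozov2025}. The environment is a directed graph $\cG=(\cS,\cE)$ with an initial state $s_0$ and a sink $s_f$. The parents of $s_f$ form the set $\cX$ of \emph{terminal states}. They carry rewards $\cR(x)>0$, and the target is $\cR/\cZ$, where $\cZ=\sum_x\cR(x)$. We write $\cT$ for the set of finite trajectories $\tau=(s_0\to\dots\to s_{n_\tau}\to s_{n_\tau+1}=s_f)$. Paths and trajectories may repeat states.

A \emph{backward policy} gives each $s'\neq s_0$ a distribution $\PB(\cdot\mid s')$ on its parents. We always take $\PB(x\mid s_f)=\cR(x)/\cZ$ and put
\[
\cP(\tau)=\prod_{t=0}^{n_\tau}\PB(s_t\mid s_{t+1}).
\]
The \emph{backward walk} follows $\PB$ and ends on reaching $s_0$. The state flow $\cF(s)$ is $\cZ$ times the expected number of visits to $s$ by the backward walk from $s_f$. Edge flows and the forward policy are
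\[
\cF(s\to s')=\PB(s\mid s')\cF(s'),\qquad \PF(s'\mid s)=\cF(s\to s')/\cF(s).
\]
We call $\PB$ \emph{positive} if it is positive on every edge, and \emph{proper} if $\cP$ has total mass one. On a finite graph, positive implies proper.

\subsection{Connections with Entropy-Regularized RL}

View $\cG$ as a deterministic Markov decision process whose actions are edges. The result that we improve is the following.

\begin{theorem}[{\citealp[Theorem 3.13]{morozov2025}}]\label{th:old}
Let $\cG$ be finite and $\PB$ positive. Use the rewards $r(x,s_f)=\log\cR(x)$ and $r(s,s')=\log\PB(s\mid s')$ for $s'\ne s_f$, entropy coefficient $1$, and no discounting. Then $\PF$ is the optimal policy, $V^\star(s)=\log\cF(s)$ for $s\neq s_f$, and $Q^\star(s,s')=\log\cF(s\to s')$.
\end{theorem}

Its proof writes the value of a policy as $\log\cZ$ minus a divergence from $\cP$. That identity carries over to infinite graphs for policies that terminate almost surely. It says nothing about the other policies, and we will see that they can be strictly better.

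We borrow several ideas. Linearizing the soft Bellman equation by exponentiation is due to \citet{todorov2006}. Potential-based shaping is due to \citet{ng1999}, and \citet{deleu2024} applied it to GFlowNets on finite acyclic graphs, where it leaves the optimal policy unchanged. The limit inferior payoff was studied by \citet{sudderth1983}; see \citet{mayr2023} for total rewards in countable decision processes. The splitting into a Green potential and a harmonic function, the Doob transform, and limits of Green functions are classical \citep{kemeny1976}. So are flows to infinity \citep{lyons2016} and the passage from an occupation measure to a Markov policy \citep{altman1999}.

\section{Theory of GFlowNets and RL in Infinite Environments}

\subsection{Environment and Flows}

\begin{assumption}\label{ass}
The graph $\cG$ is countable, $s_0$ has no parents, $s_f$ has no children, every state lies on a trajectory in $\cT$, and $\cZ<\infty$.
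\end{assumption}

Cycles and infinite degrees are allowed. Put $\So=\cS\setminus\{s_f\}$ and set $\cR=0$ outside $\cX$. For $s,s'\in\So$, let $B(s,s')=\PB(s\mid s')$ if $s\to s'\in\cE$, and $B(s,s')=0$ otherwise. For $f\colon\So\to[0,\infty]$, with $0\cdot\infty=0$, write
\[
Bf(s)=\sum_{s'\in\So}B(s,s')f(s'),\qquad N=\sum_{k\ge0}B^k .
\]
The entry $N(s,y)$ is the expected number of visits to $s$ by the backward walk from $y$. Therefore
\begin{equation}\label{eq:flow}
\cF=N\cR,\qquad \cF=\cR+B\cF \qquad\text{on }\So .
\end{equation}
We have $\cF(s_0)\le\cZ$, with equality exactly when $\PB$ is proper. In that case the product of $\PF$ along $\tau$ telescopes to $\cP(\tau)$, so $\PF$ samples from $\cR/\cZ$. We do not assume that the expected length is finite.

\subsection{Rewards and Values}

A \emph{potential} is a function $\phi\colon\So\to(0,\infty)$ with $\phi(s_0)=1$. It defines the rewards
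\begin{equation}\label{eq:reward}
r(s,s')=\log\frac{\PB(s\mid s')\phi(s')}{\phi(s)}\quad(s'\neq s_f),\qquad r(x,s_f)=\log\frac{\cR(x)}{\phi(x)}.
\end{equation}
The choice $\phi\equiv1$ gives the standard rewards of Theorem~\ref{th:old}.

A policy $\pi$ may depend on the whole history. Started at $s$, it generates a run $X_0,X_1,\dots$ with law $\Prob^\pi_s$, which is absorbed in $s_f$ at a time $\zeta\le\infty$.

\begin{definition}\label{def:value}
The regularized return is
\[
J=\liminf_{T\to\infty}J_T,\qquad J_T=\sum_{t<\min(T,\zeta)}\bigl[r(X_t,X_{t+1})-\log\pi(X_{t+1}\mid X_{0:t})\bigr].
\]
The value is $V^\pi(s)=\E^\pi_s[J]$, taken to be $-\infty$ if the negative part of $J$ is not integrable. We put $V^\star=\sup_\pi V^\pi$, $V^\star(s_f)=0$, and $Q^\star(s,s')=r(s,s')+V^\star(s')$ on edges with finite reward.
\end{definition}

The conditional mean of $-\log\pi$ is the entropy of the policy. Thus $\E[J_T]$ is the usual $T$-step objective, and on a finite graph $V^\pi$ is the value used in Theorem~\ref{th:old} for every policy of finite expected length.

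The family \eqref{eq:reward} loses no generality. In particular, changing the potential is the only way to repair the rewards while keeping $\PB$ and $\cR$.

\begin{proposition}\label{prop:all}
Let $r\colon\cE\to\mathbb{R}$ be any reward function with $V^\star(s_0)<\infty$. Then $r$ has the form \eqref{eq:reward} for exactly one triple consisting of a summable GFlowNet reward $\cR$, a positive proper $\PB$, and a potential $\phi$.
\end{proposition}

The proof is in Appendix~\ref{app:all}.

\subsection{Escaping Flow and the Optimal Policy}

We first show what goes wrong. Take the chain $s_0\to1\to2\to\cdots$, with every integer terminal and $\phi\equiv1$. All non-terminating rewards are zero, and $\PF$ has value $\log\cZ$. Consider the policy whose run is drawn from $\cP$ with probability $q$ and is infinite otherwise. Its value is
\[
q\log\frac{\cZ}{q}+(1-q)\log\frac1{1-q},
\]
which equals $\log(\cZ+1)$ at $q=\cZ/(\cZ+1)$. Infinity acts as an extra terminal state of reward one. The next definition computes this extra reward in general.

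\begin{definition}\label{def:H}
Let $U$ be the pointwise supremum of all functions $u$ on $\So$ such that
\begin{equation}\label{eq:sub}
0\le u\le\phi,\qquad u\le Bu .
\end{equation}
The \emph{escaping flow} is $H=\lim_{k\to\infty}B^kU$.
\end{definition}

Since $B$ is monotone, $U$ itself satisfies \eqref{eq:sub}. Hence $B^kU$ increases with $k$, and monotone convergence gives $BH=H$. The function $H$ may be infinite, and it does not depend on $\cR$.

\begin{theorem}[Generalization of Theorem~\ref{th:old}]\label{th:main}
Under Assumption~\ref{ass}, let $\PB$ be any backward policy, $\phi$ any potential, and $W=\cF+H$.
\begin{enumerate}
\item For every $s\in\So$, as an identity in $[-\infty,\infty]$,
\[
V^\star(s)=\log\frac{\cF(s)+H(s)}{\phi(s)} .
\]
\item If $0<W(s)<\infty$, the stationary policy
\begin{equation}\label{eq:pistar}
\pi^\star(y'\mid y)=\frac{B(y,y')W(y')}{W(y)},\qquad \pi^\star(s_f\mid y)=\frac{\cR(y)}{W(y)}
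\end{equation}
is optimal from $s$. Every policy satisfies $\KL(\Prob^\pi_s\,\|\,\Prob^{\pi^\star}_s)\le V^\star(s)-V^\pi(s)$, so the law of an optimal run is unique.
\item If $\PB$ is proper and $H(s_0)<\infty$, then for all $\tau\in\cT$,
\[
\Prob^{\pi^\star}_{s_0}(\tau)=\frac{\cZ}{\cZ+H(s_0)}\,\cP(\tau).
\]
\end{enumerate}
\end{theorem}

In the setting of item 3, the optimal policy samples exactly from $\cR/\cZ$ given that it stops, but it runs forever with probability $H(s_0)/(\cZ+H(s_0))$. We obtain the exact range of validity of the equivalence.

\begin{corollary}\label{cor:iff}
For a positive proper $\PB$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\PF$ is optimal from $s_0$.
\item[(b)] From every state $\PF$ is the unique optimal policy, $V^\star(s)=\log(\cF(s)/\phi(s))$, and $Q^\star(s,s')=\log(\cF(s\to s')/\phi(s))$.
\item[(c)] The only solution of \eqref{eq:sub} is $u=0$.
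\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\subsection{Choosing the Potential}

Condition (c) involves $\PB$, which is often trained. We therefore want potentials that work for all backward policies at once. They can be recognized from the graph alone.

\begin{definition}\label{def:cap}
A \emph{flow to infinity} is a function $\theta\colon\cE\to[0,\infty)$ that vanishes on edges into $s_f$, has finite outflow $\theta(s)=\sum_{s'}\theta(s\to s')$ at each $s\in\So$, and has equal inflow and outflow at each $s\ne s_0$. It is \emph{admissible} if $\sum_{s\in\So}(\theta(s)-\phi(s))^+<\infty$. The \emph{capacity} $\capa(\phi)$ is the supremum of $\theta(s_0)$ over admissible flows.
\end{definition}

This is a maximum flow problem with state capacities $\phi$. A summable excess is free, so only bottlenecks at infinity count.

\begin{theorem}\label{th:cap}
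For every potential,
\[
\sup_{\PB}H(s_0)=\capa(\phi),\qquad \sup_{\PB,\,\pi}V^\pi(s_0)=\log\bigl(\cZ+\capa(\phi)\bigr).
\]
Both suprema are unchanged if $\PB$ is required to be positive and proper. If $\capa(\phi)=0$, a pair $(\PB,\pi)$ attains the second supremum if and only if $\PB$ is proper and $\Prob^\pi_{s_0}=\cP$.
\end{theorem}

\begin{tcolorbox}[colback=blue!5,colframe=black,arc=4pt]
Entropy-regularized RL recovers the GFlowNet of every proper backward policy if and only if the potential has zero capacity.
\end{tcolorbox}

Write $\|\phi\|_1=\sum_{s\ne s_0,s_f}\phi(s)$, and call $\phi$ \emph{summable} if this is finite.

\begin{corollary}\label{cor:sum}
If $\phi$ is summable, then $\capa(\phi)=0$. Moreover, for every $\PB$ and every policy started at $s_0$, we have $J_T\to-\infty$ almost surely on $\{\zeta=\infty\}$.
\end{corollary}

For summable potentials the limit inferior in Definition~\ref{def:value} is thus a limit. The infinite cost of not terminating, which is a hypothesis in stochastic shortest path theory \citep{bertsekas1991}, is here a consequence of the rewards. On a finite graph $\phi\equiv1$ is summable, so Corollaries~\ref{cor:iff} and~\ref{cor:sum} give Theorem~\ref{th:old}.

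Summable potentials are easy to write down. If all intermediate states are terminal, take $\phi=\cR$ on them. This is the shaping of \citet{deleu2024}. In general, take $\phi(s)=2^{-\ell(s)}$ for $s\neq s_0$, where $\ell(s)$ is the length of $s$ in a prefix-free binary code. Kraft's inequality gives $\|\phi\|_1\le1$.

The standard rewards behave very differently.

\begin{proposition}\label{prop:fail}
Let $\phi\equiv1$.
\begin{enumerate}
\item If $\cG$ contains an infinite directed path with distinct states, then $\capa(\phi)\ge1$. Otherwise $\capa(\phi)=0$.
\item Let $\cG$ be infinite with finite out-degrees. Let $\PB$ be positive and proper, with $N(s,s)\le C<\infty$ for all $s$. Then $H(s_0)\ge1/C$, so $\PF$ is not optimal. In addition, some stationary policy has $\liminf_T\E_{s_0}[J_T]\ge\log(\cZ+1/C)$.
\end{enumerate}
\end{proposition}

The bound on $N(s,s)$ says that the backward walk revisits each state a bounded number of times on average. On an acyclic graph it holds with $C=1$. The last claim shows that $V^\star(s_0)=\log\cZ$ also fails when the limit is taken outside the expectation. The results of this subsection are proved in Appendices~\ref{app:cap} and~\ref{app:fail}.

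\subsection{Discounting}

Many RL algorithms use a discount factor $\gamma\in(0,1)$ and maximize
\[
V^\pi_\gamma(s)=\E^\pi_s\Bigl[\sum_{t\ge0}\gamma^t(J_{t+1}-J_t)\Bigr].
\]
The rewards are still those of \eqref{eq:reward}. Exponentiation no longer linearizes the Bellman equation, and the optimal sampler is biased. A summable potential controls this bias.

\begin{theorem}\label{th:disc}
Let $\PB$ be positive and proper, and let $\phi$ be summable. The discounted problem from $s_0$ has a unique optimal policy $\pi_\gamma$, which is stationary. With $D(\tau)=\sum_{t=1}^{n_\tau}\log^+(\cF(s_t)/\phi(s_t))$,
\begin{equation}\label{eq:disc}
\TV\bigl(\Prob^{\pi_\gamma}_{s_0},\cP\bigr)\le\frac{2(1-\gamma)\|\phi\|_1}{\cZ}+\E_{\tau\sim\cP}\bigl[\min\{1,(1-\gamma)D(\tau)\}\bigr].
\end{equation}
The right-hand side always tends to zero as $\gamma\to1$, and it is at most
\[
\frac{1-\gamma}{\cZ}\Bigl(2\|\phi\|_1+\sum_{s\ne s_0,s_f}\cF(s)\log^+\frac{\cF(s)}{\phi(s)}\Bigr).
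\]
\end{theorem}

The proof is in Appendix~\ref{app:disc}. The distance is between laws of entire runs, so it bounds both the error of the sampled distribution and the probability of never stopping.

The order $1-\gamma$ cannot be improved. On the graph with the two trajectories $s_0\to x_i\to s_f$, $i=1,2$, we have $\pi_\gamma(x_i\mid s_0)\propto\cR(x_i)^\gamma\phi(x_i)^{1-\gamma}$. Its derivative at $\gamma=1$ is nonzero unless $\cR/\phi$ takes the same value at $x_1$ and $x_2$.

\subsection{Continuous State Spaces}

Let $\So$ now be a measurable space with a $\sigma$-finite measure $\nu$ such that $\nu(\{s_0\})=1$. Let $B(s,s')$ be jointly measurable, a probability density in $s$ for $s'\neq s_0$, and zero for $s'=s_0$. Let $\cR\ge0$ and $\phi$ be measurable, with $0<\cZ=\int\cR\,d\nu<\infty$. Policies are measurable densities with respect to $\nu+\delta_{s_f}$, and sums over states become integrals. We define $U$ as the limit of the decreasing sequence
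\[
u_0=\phi,\qquad u_{k+1}=\min(\phi,Bu_k),
\]
and keep $H=\lim_kB^kU$ and $W=\cF+H$.

\begin{proposition}\label{prop:cont}
Suppose that $B\phi$ is finite everywhere. Then items 1 and 2 of Theorem~\ref{th:main} hold at every $s$ with $0<W(s)<\infty$. If also $\int\phi\,d\nu<\infty$ and $\PB$ is proper, then the optimal policy from $s_0$ terminates almost surely, at a state with density $\cR/\cZ$.
\end{proposition}

The proof is in Appendix~\ref{app:cont}.

\section{Examples}

\subsection{Half-Line}

Let $\So=\{0,1,2,\dots\}$ and $s_0=0$. The edges are $0\to1$ and, for $k\ge1$, the edges $k\to k+1$, $k+1\to k$ and $k\to s_f$. Fix $p\in[1/2,1)$ and put $\PB(k-1\mid k)=p$ and $\PB(k+1\mid k)=1-p$. This policy is positive and proper. Take $\phi\equiv1$.

For $k\ge1$, $B^T\phi(k)$ is the probability that a walk from $k$, stepping up with probability $p$, avoids $0$ for $T$ steps. By the gambler's ruin formula, $B^T\phi\to h$, where
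\[
h(k)=1-\Bigl(\frac{1-p}{p}\Bigr)^k\quad(k\ge1),\qquad h(0)=p\,h(1)=2p-1 .
\]
Since $U\le\phi$, we have $H\le h$. Since $h=Bh\le1$, we have $h\le U\le H$. So the optimal policy terminates with probability exactly $\cZ/(\cZ+2p-1)$. The standard rewards are correct only for $p=1/2$, where the expected trajectory length is infinite.

\subsection{Unbounded Hypergrids}

Let the intermediate states be $\mathbb{Z}^d$, all terminal, with nearest-neighbor moves in both directions and one edge from $s_0$ to the origin. For $\phi(s)=(1+|s|_1)^{-\alpha}$,
\[
\capa(\phi)=0\quad\Longleftrightarrow\quad\alpha>d-1 .
\]
Indeed, summing the conservation law of an admissible flow over $\{|s|_1<k\}$ gives $\theta(s_0)\le\sum_{|s|_1=k}\theta(s)\le O(k^{d-1-\alpha})+o(1)$. Conversely, consider the P\'olya urn walk from the origin, which increments coordinate $i$ with probability $(s^i+1)/(|s|_1+d)$. After $k$ steps it is uniform on the $\binom{k+d-1}{d-1}$ nonnegative points of norm $k$. It thus visits $s$ with probability at most $(d-1)!\,(1+|s|_1)^{1-d}$, and a multiple of its flow is admissible when $\alpha\le d-1$. Summability requires $\alpha>d$, so it is not necessary for zero capacity.

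\subsection{Binary Strings}

Let $s_0$ be the empty string, let a move append a bit, and let $\cR(x)=4^{-|x|}$ for every nonempty $x$. Then $\cZ=1$ and $\cF(x)=2\cR(x)$.

For $\phi\equiv1$ we have $U=1$ and $B^kU=2^k$, so $V^\star=\infty$. Discounting does not help. The discounted optimal value is the bounded solution of $e^{V(s)}=\cR(s)+e^{\gamma V(s0)}+e^{\gamma V(s1)}$, so $V\ge(\log2)/(1-\gamma)$. Multiplying the optimal probabilities $e^{r(s,s')+\gamma V(s')-V(s)}$ along a trajectory shows that $x$ is output with probability at most $\cR(x)e^{-V(s_0)}$. The optimal policy therefore terminates with probability at most $2^{-1/(1-\gamma)}$.

For $\phi=\cR$ on nonempty strings, Theorem~\ref{th:disc} bounds the error by $(1-\gamma)(2+2\log2)$. At $\gamma=0.99$, the standard rewards produce a sample with probability at most $2^{-100}$, while the shaped rewards are within total variation $0.034$ of the target.

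\section{Conclusion}

We determined the optimal value of the RL problem associated with a GFlowNet on any countable graph, and its optimal policy whenever that value is finite. The only obstruction to the equivalence of the two problems is an escaping flow. Its worst case is a capacity, and a summable potential removes it. Reward shaping, which does not affect the undiscounted optimum on a finite graph, thus decides correctness on an infinite one.

Our results concern optimal policies and not the dynamics of training. For non-summable potentials, the exact value formula refers to the limit inferior return. Exact formulas for other ways of scoring infinite runs, and the effect of the potential on the speed of learning, remain open.

\begin{thebibliography}{99}\small
\bibitem[Altman(1999)]{altman1999} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem[Bengio et~al.(2021)]{bengio2021} E.~Bengio, M.~Jain, M.~Korablyov, D.~Precup, and Y.~Bengio. Flow network based generative models for non-iterative diverse candidate generation. \emph{NeurIPS}, 2021.
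\bibitem[Bengio et~al.(2023)]{bengio2023} Y.~Bengio, S.~Lahlou, T.~Deleu, E.~J. Hu, M.~Tiwari, and E.~Bengio. GFlowNet foundations. \emph{JMLR}, 24, 2023.
\bibitem[Bertsekas and Tsitsiklis(1991)]{bertsekas1991} D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Mathematics of Operations Research}, 16(3), 1991.
\bibitem[Brunswic et~al.(2024)]{brunswic2024} L.~Brunswic, Y.~Li, Y.~Xu, Y.~Feng, S.~Jui, and L.~Ma. A theory of non-acyclic generative flow networks. \emph{AAAI}, 2024.
\bibitem[Deleu and Bengio(2023)]{deleu2023} T.~Deleu and Y.~Bengio. Generative flow networks: a Markov chain perspective. arXiv:2307.01422, 2023.
\bibitem[Deleu et~al.(2024)]{deleu2024} T.~Deleu, P.~Nouri, N.~Malkin, D.~Precup, and Y.~Bengio. Discrete probabilistic inference as control in multi-path environments. \emph{UAI}, 2024.
\bibitem[Kemeny et~al.(1976)]{kemeny1976} J.~G. Kemeny, J.~L. Snell, and A.~W. Knapp. \emph{Denumerable Markov Chains}. Springer, 2nd edition, 1976.
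\bibitem[Korolev et~al.(2026)]{korolev2026} K.~Korolev, N.~Morozov, S.~Pavlenko, E.~S. Whitammer, and S.~Samsonov. Stop the sampler! Classifier-based adaptive stopping for sampling kernels. arXiv:2606.16073, 2026.
\bibitem[Lahlou et~al.(2023)]{lahlou2023} S.~Lahlou et~al. A theory of continuous generative flow networks. \emph{ICML}, 2023.
\bibitem[Lyons and Peres(2016)]{lyons2016} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem[Maksimov et~al.(2026)]{maksimov2026} I.~Maksimov, N.~Morozov, D.~Belomestny, and S.~Samsonov. Your GFlowNet secretly learns an optimal transport plan. arXiv:2606.06272, 2026.
\bibitem[Mayr and Munday(2023)]{mayr2023} R.~Mayr and E.~Munday. Strategy complexity of point payoff, mean payoff and total payoff objectives in countable MDPs. \emph{Logical Methods in Computer Science}, 19(1), 2023.
\bibitem[Mohammadpour et~al.(2024)]{mohammadpour2024} S.~Mohammadpour, E.~Bengio, E.~Frejinger, and P.-L. Bacon. Maximum entropy GFlowNets with soft Q-learning. \emph{AISTATS}, 2024.
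\bibitem[Morozov et~al.(2025)]{morozov2025} N.~Morozov, I.~Maksimov, D.~Tiapkin, and S.~Samsonov. Revisiting non-acyclic GFlowNets in discrete environments. \emph{ICML}, 2025. arXiv:2502.07735.
\bibitem[Morozov et~al.(2026)]{morozov2026} N.~Morozov, I.~Maksimov, D.~Tiapkin, and S.~Samsonov. Learning shortest paths with generative flow networks. arXiv:2603.01786, 2026.
\bibitem[Ng et~al.(1999)]{ng1999} A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: theory and application to reward shaping. \emph{ICML}, 1999.
\bibitem[Sudderth(1983)]{sudderth1983} W.~D. Sudderth. Gambling problems with a limit inferior payoff. \emph{Mathematics of Operations Research}, 8(2), 1983.
\bibitem[Tiapkin et~al.(2024)]{tiapkin2024} D.~Tiapkin, N.~Morozov, A.~Naumov, and D.~Vetrov. Generative flow networks as entropy-regularized RL. \emph{AISTATS}, 2024.
\bibitem[Todorov(2006)]{todorov2006} E.~Todorov. Linearly-solvable Markov decision problems. \emph{NeurIPS}, 2006.
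\bibitem[Zykova-Myzina et~al.(2026)]{zykova2026} A.~Zykova-Myzina, T.~Gritsaev, D.~Tiapkin, and N.~Morozov. Proximal policy optimization for amortized discrete sampling. arXiv:2606.15793, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminaries}

\begin{lemma}\label{lem:N}
Let $\psi\ge0$ be summable on $\So$.
\begin{enumerate}
\item[(a)] $N(s_0,y)\le1$ and $N(s,y)\le N(s,s)$. In particular, $N\psi(s_0)\le\sum_y\psi(y)$.
\item[(b)] If $\PB$ is positive, then $N\psi<\infty$ and $B^kN\psi\to0$ pointwise, and $0<\cF<\infty$.
\item[(c)] If $\PB$ is positive and proper, then $N(s_0,y)=1$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) $N(s_0,y)$ is the probability that the backward walk from $y$ reaches $s_0$. For the second bound, restart the walk at its first visit to $s$.

(b) Choose $k$ with $B^k(s_0,s)>0$. Then $B^k(s_0,s)N\psi(s)\le N\psi(s_0)<\infty$. The function $B^kN\psi$ is a tail of the convergent series $N\psi$. Finally, $\cF=N\cR$ is positive because every state leads to a terminal state.

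(c) The backward walk from $s_f$ visits $y$ with positive probability and reaches $s_0$ almost surely.
\end{proof}

For a finite path $\sigma$ in $\So$, let $w(\sigma)$ be the product of $B$ over its edges. For a policy started at $s$, put
\[
L_T=\prod_{t<T}\frac{B(X_t,X_{t+1})}{\pi(X_{t+1}\mid X_{0:t})}\quad\text{on }\{T<\zeta\}.
\]
On $\{T\ge\zeta\}$ we set $L_T=0$ and read $L_Tf(X_T)$ as zero. Summing over the moves of positive probability gives, for $f\ge0$,
\begin{equation}\label{eq:L}
\E[L_{T+1}f(X_{T+1})\mid X_{0:T}]\le L_T\,Bf(X_T),\qquad \E[L_Tf(X_T)]\le B^Tf(s).
\end{equation}
The potential telescopes, so
\begin{equation}\label{eq:J}
\phi(s)e^{J_T}=L_T\phi(X_T)\ \text{ on }\{T<\zeta\},\qquad
\phi(s)e^{J}=\frac{L_T\cR(X_T)}{\pi(s_f\mid X_{0:T})}\ \text{ on }\{\zeta=T+1\}.
\end{equation}
It follows that
\begin{equation}\label{eq:term}
\phi(s)\,\E[e^J;\zeta<\infty]\le\sum_{T\ge0}B^T\cR(s)=\cF(s).
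\end{equation}

\begin{lemma}\label{lem:escape}
If $0\le c_0<H(s)$, there are a finite $c>c_0$, an integer $m$, and a policy from $s$ that never terminates and satisfies $L_TU(X_T)\ge c$ almost surely for all $T\ge m$.
\end{lemma}

\begin{proof}
Choose $m$ with $B^mU(s)>c_0$. There is a finite set of $m$-step paths $\sigma$ from $s$ whose weights $w(\sigma)U(\sigma_m)$ are positive and have sum $c>c_0$. Draw the first $m$ steps from this set proportionally to these weights. Then $L_mU(X_m)=c$.

At a state $y$ with $U(y)>0$, the numbers $B(y,y')U(y')/U(y)$ sum to at least one. So they dominate some probability distribution $q(\cdot\mid y)$. Follow $q$ from time $m$ on. The run stays in $\{U>0\}$, and $L_TU(X_T)$ never decreases.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}

Let $A(y)$ be the sum of $e^{\text{total reward}}$ over all paths from $s_0$ to $y$, so that $A(s_0)=1$. Take a finite set of trajectories and sample from it proportionally to these weights. The return is the logarithm of their sum. Hence $A(s_f)\le e^{V^\star(s_0)}<\infty$. Every state lies on a trajectory, so $0<A<\infty$ everywhere. Define
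\[
\phi=A|_{\So},\qquad \PB(s\mid s')=\frac{A(s)e^{r(s,s')}}{A(s')},\qquad \cR(x)=A(x)e^{r(x,s_f)}.
\]
Splitting paths by their last edge shows that $\PB$ is a positive backward policy and that $\cZ=A(s_f)$. The identities \eqref{eq:reward} hold by construction. Telescoping gives $N(s_0,y)=A(y)/A(y)=1$, so $\PB$ is proper.

For any triple as in the statement, telescoping and Lemma~\ref{lem:N}(c) give $A(y)=N(s_0,y)\phi(y)=\phi(y)$. Then \eqref{eq:reward} determines $\PB$ and $\cR$. \qed

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:iff}}\label{app:main}

\paragraph{Step 1: infinite runs.}
We claim that for every policy and every $m\geq0$,
\begin{equation}\label{eq:key}
\E\Bigl[\inf_{T\ge m}L_T\phi(X_T)\Bigm|X_{0:m}\Bigr]\le L_mU(X_m).
\end{equation}
Put $v(y)=\sup_\pi\E^\pi_y[\inf_{T\ge0}L_T\phi(X_T)]$. Given $X_{0:m}$, the rest of the run is generated by a policy from $X_m$, and $L_T$ factorizes at time $m$. So \eqref{eq:key} holds with $v$ in place of $U$. Its case $m=1$, together with \eqref{eq:L}, gives $v\le Bv$. The term $T=0$ gives $v\le\phi$. Thus $v$ satisfies \eqref{eq:sub}, so $v\le U$, and the claim follows.

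\paragraph{Step 2: upper bound.}
By \eqref{eq:key} and \eqref{eq:L}, $\E[\inf_{T\ge m}L_T\phi(X_T)]\le B^mU(s)\le H(s)$. Let $m\to\infty$. Monotone convergence and \eqref{eq:J} give $\phi(s)\E[e^J;\zeta=\infty]\le H(s)$. Adding \eqref{eq:term} and applying Jensen's inequality,
\begin{equation}\label{eq:upper}
V^\pi(s)\le\log\E^\pi_s[e^J]\le\log\frac{W(s)}{\phi(s)} .
\end{equation}
This proves item 1 when $W(s)=0$.

\paragraph{Step 3: attainment.}
Let $0<W(s)<\infty$. By \eqref{eq:flow} and $BH=H$, we have $W=\cR+BW$. Hence \eqref{eq:pistar} is a policy, and its run stays in $\{0<W<\infty\}$ until termination. For a path $\sigma$ from $s$ to $y$, telescoping gives
\begin{equation}\label{eq:law}
\Prob^{\pi^\star}_s(\sigma)=\frac{w(\sigma)W(y)}{W(s)},\qquad
\Prob^{\pi^\star}_s(\sigma\to s_f)=\frac{w(\sigma)\cR(y)}{W(s)}.
\end{equation}
Consequently $\Prob(\zeta<\infty)=\cF(s)/W(s)$, and $\phi(s)e^J=W(s)$ on this event. Also, $L_T=W(s)/W(X_T)$ on $\{T<\zeta\}$.

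For the infinite runs, consider
\[
Y_T=\ind\{T<\zeta\}\,\frac{U(X_T)}{W(X_T)} .
\]
It lies in $[0,1]$ because $U\le H\le W$. On $\{T<\zeta\}$ we have $\E[Y_{T+1}\mid X_{0:T}]=BU(X_T)/W(X_T)\ge Y_T$. So $Y_T$ is a bounded submartingale, and it converges almost surely to some $Y_\infty\le\ind\{\zeta=\infty\}$. By \eqref{eq:law},
\[
\E[Y_\infty]=\lim_T\frac{B^TU(s)}{W(s)}=\frac{H(s)}{W(s)}=\Prob(\zeta=\infty).
\]
Therefore $Y_\infty=1$ almost surely on $\{\zeta=\infty\}$. On this event, since $\phi\ge U$,
\[
\phi(s)e^J=W(s)\liminf_T\frac{\phi(X_T)}{W(X_T)}\ge W(s).
\]
Thus $\pi^\star$ attains \eqref{eq:upper}. Item 3 is the second formula in \eqref{eq:law}.

\paragraph{Step 4: uniqueness.}
Let $0<W(s)<\infty$. We may assume $V^\pi(s)>-\infty$. Then $J$ is integrable, and $L_T>0$ almost surely on $\{T<\zeta\}$. Apply \eqref{eq:upper} to the continuation of $\pi$ after time $T$. On $\{T<\zeta\}$ this gives $\E[J\mid X_{0:T}]\le\log(L_TW(X_T)/\phi(s))$. On $\{T\ge\zeta\}$, the return is given by \eqref{eq:J}. In both cases \eqref{eq:law} yields
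\[
\E[J\mid X_{0:T}]\le\log\frac{W(s)}{\phi(s)}-\log\frac{\Prob^\pi_s(X_{0:T})}{\Prob^{\pi^\star}_s(X_{0:T})}.
\]
Taking expectations bounds the divergence of the $T$-step marginals by $V^\star(s)-V^\pi(s)$. The divergence of the full laws is the supremum of these divergences. This proves item 2.

\paragraph{Step 5: infinite values.}
If $\cF(s)=\infty$, there are finite sets of paths $\sigma$ from $s$ to terminal states $y$ whose weights $w(\sigma)\cR(y)$ have an arbitrarily large sum $c$. Sampling proportionally to these weights and then terminating gives the return $\log(c/\phi(s))$. If $H(s)=\infty$, Lemma~\ref{lem:escape} and \eqref{eq:J} give $J\ge\log(c/\phi(s))$ for arbitrarily large $c$. In both cases $V^\star(s)=\infty$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
From $s_0$, the policy $\PF$ terminates almost surely with return $\log\cZ$. So (a) and Theorem~\ref{th:main} give $H(s_0)=0$. We have $H(s_0)\ge B^k(s_0,y)U(y)$ for all $k$ and $y$, and positivity gives $U=0$, which is (c). If (c) holds, then $H=0$, and (b) follows from Theorem~\ref{th:main} and Lemma~\ref{lem:N}(b). Finally, (b) implies (a).
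\end{proof}

\subsection{Proofs of Theorem~\ref{th:cap} and Corollary~\ref{cor:sum}}\label{app:cap}

\paragraph{From a backward policy to a flow.}
Fix any $\PB$ and $0\le c_0<H(s_0)$. Take $c$, $m$ and the policy from Lemma~\ref{lem:escape}. Let $\theta(s\to s')$ be $c$ times the expected number of traversals of this edge. For $T\ge m$, \eqref{eq:L} gives
\[
c\,\Prob(X_T=y)\le\E[L_TU(X_T);X_T=y]\le B^T(s_0,y)\phi(y).
\]
Summing over $T$ and using $N(s_0,y)\le1$,
\[
\theta(y)\le\phi(y)+c\sum_{T<m}\Prob(X_T=y).
\]
The run never terminates, so $\theta$ is a flow to infinity with $\theta(s_0)=c$. Its total excess over $\phi$ is at most $cm$. Hence $H(s_0)\le\capa(\phi)$.

\paragraph{From a flow to a backward policy.}
Let $\theta$ be admissible, possibly zero. We construct a positive proper $\PB$ with $H(s_0)\ge\theta(s_0)$.

Enumerate the edges by $j\geq1$, and choose a trajectory $\tau_j\in\cT$ through the $j$-th edge. Give it weight $2^{-j}/(n_{\tau_j}+1)$, and let $\theta'$ be the weighted count of edge traversals. Then $\theta'$ is positive on all edges and conserved at intermediate states. Its outflows satisfy $\sum_s\theta'(s)\le1$ and $\theta'(s_0)=\sum_x\theta'(x\to s_f)$.

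Put $\Theta=\theta+\theta'$ and $\rho(s,s')=\Theta(s\to s')/\Theta(s)$. Then $\rho$ is a forward policy. For $y\in\So$ let
\[
g(y)=\Theta(s_0)\sum_{k\ge0}\rho^k(s_0,y).
\]
Both $g$ and $\Theta$ solve $f(y)=\Theta(s_0)\ind\{y=s_0\}+\sum_sf(s)\rho(s,y)$. Iterating this equation shows that $g$ is its smallest nonnegative solution. So $0<g\le\Theta$. For intermediate $s'$ define
\[
\PB(s\mid s')=\frac{g(s)\rho(s,s')}{g(s')} .
\]
This is a positive backward policy. It is proper, because $N(s_0,y)=\sum_kg(s_0)\rho^k(s_0,y)/g(y)=1$.

Let $e(s)$ be the probability that $\rho$ never terminates from $s$, and put $h=ge$. The identity $e(s)=\sum_{s'\in\So}\rho(s,s')e(s')$ gives $h=Bh$. Since $g\le\Theta$,
\[
h(s_0)=\Theta(s_0)-\sum_xg(x)\rho(x,s_f)\ge\Theta(s_0)-\sum_x\theta'(x\to s_f)=\theta(s_0).
\]
Moreover, $h\le\Theta\le\phi+\psi$, where $\psi(s)=(\theta(s)-\phi(s))^++\theta'(s)$ is summable.

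It remains to remove the excess $\psi$. By Lemma~\ref{lem:N}(b), $N\psi$ is finite. Put $u=(h-N\psi)^+$. Since $N\psi\ge\psi$, we have $u\le\phi$. Since $h\le u+N\psi$,
\[
h=Bh\le Bu+BN\psi\le Bu+N\psi,
\]
which gives $u\le Bu$. Thus $u\le U$, and $h=B^kh\le B^kU+B^kN\psi$ for every $k$. The last term tends to zero, so $H(s_0)\ge h(s_0)\ge\theta(s_0)$.

\paragraph{Joint optimization.}
The two parts prove the first identity, with or without the restriction on $\PB$. The second follows from $V^\star(s_0)=\log(\cF(s_0)+H(s_0))$, because $\cF(s_0)\le\cZ$ with equality exactly for proper $\PB$. If $\capa(\phi)=0$, the value $\log\cZ$ is therefore attainable exactly for proper $\PB$. Items 2 and 3 of Theorem~\ref{th:main} then identify the optimal law as $\cP$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
For any $\PB$, Lemma~\ref{lem:N}(a) gives $\sum_kB^k\phi(s_0)<\infty$. Hence $H(s_0)\le\lim_kB^k\phi(s_0)=0$, and $\capa(\phi)=0$. By \eqref{eq:L}, the sum $\sum_TL_T\phi(X_T)$ has finite mean. Its terms tend to zero almost surely, and \eqref{eq:J} gives the second claim.
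\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

\textbf{Item 1.} Given an infinite path with distinct states, prepend a finite path from $s_0$. The unit flow along the resulting walk exceeds $1$ at only finitely many states, so it is admissible.

Conversely, let $\theta$ be a flow to infinity with $\theta(s_0)>0$. The chain from $s_0$ with transitions $\theta(s\to s')/\theta(s)$ never stops. By the argument used for $g\le\Theta$ above, its expected number of visits to $s$ is at most $\theta(s)/\theta(s_0)$. So it visits each state finitely often. Erasing its loops leaves an infinite path with distinct states.

\medskip\noindent\textbf{Item 2.} Take distinct states $y_1,y_2,\dots$ in $\So$ and put $h_j=N(\cdot,y_j)/C$. By Lemma~\ref{lem:N}, $0\le h_j\le1$ and $h_j(s_0)=1/C$. Also, $h_j=Bh_j$ away from $y_j$. A subsequence converges pointwise to some $h$, and $h=Bh$ because out-degrees are finite. Thus $h\le U\le H$, and $H(s_0)\ge1/C$.

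Now use the policy \eqref{eq:pistar} with $W'=\cF+h$ in place of $W$. This is valid because $W'=\cR+BW'$. Telescoping gives
\[
J_T=\log(\cZ+1/C)-\ind\{T<\zeta\}\log W'(X_T).
\]
We have $\log W'\le\log(1+\cF)\le\cF$, and $W'\le1+C\cZ$ by Lemma~\ref{lem:N}(a). As in \eqref{eq:law},
\[
\E[\cF(X_T);T<\zeta]=\frac{B^T(W'\cF)(s_0)}{W'(s_0)}\le\frac{1+C\cZ}{\cZ}\,B^T\cF(s_0).
\]
This tends to zero by Lemma~\ref{lem:N}(b), which proves the last claim. \qed

\subsection{Proof of Theorem~\ref{th:disc}}\label{app:disc}

Write $V_\gamma=\sup_\pi V^\pi_\gamma$, with all values equal to zero at $s_f$. Put
\[
\beta_k=(1-\gamma)\gamma^{k-1}\quad(k\ge1),\qquad a=\sum_{k\ge1}\beta_kB^k\phi,\qquad \eta=\frac{(1-\gamma)\|\phi\|_1}{\cZ}.
\]
Each column of $B$ sums to one, except the column of $s_0$, which is zero. Together with $N(s_0,y)\le1$, this gives
\begin{equation}\label{eq:a}
\sum_{s\in\So}a(s)\le\|\phi\|_1,\qquad a(s_0)\le(1-\gamma)\|\phi\|_1 .
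\end{equation}

\paragraph{Step 1: a bound on the value.}
For any policy from $s$, \eqref{eq:L}--\eqref{eq:term} give
\[
\phi(s)\E[e^{J_k}]\le\cF(s)+B^k\phi(s),\qquad \phi(s)\E\bigl[\sup_ke^{J_k}\bigr]\le\cF(s)+N\phi(s)<\infty .
\]
In particular, $\sup_kJ_k^+$ is integrable. Summation by parts gives
\[
\sum_{t<T}\gamma^t(J_{t+1}-J_t)=\sum_{k=1}^{T-1}\beta_kJ_k+\gamma^{T-1}J_T .
\]
The series $\sum_k\beta_kJ_k$ converges in $[-\infty,\infty)$. The last term is bounded above, and it tends to zero when the series is finite. So the discounted return equals $\sum_k\beta_kJ_k$. By Jensen's inequality,
\begin{equation}\label{eq:Vg}
V_\gamma(s)\le\log\frac{\cF(s)+a(s)}{\phi(s)}\le\log\frac{\cF(s)}{\phi(s)}+\frac{a(s)}{\cF(s)}<\infty .
\end{equation}
Following a fixed path to $s_f$ shows that $V_\gamma(s)>-\infty$.

\paragraph{Step 2: the optimal policy.}
Let $p$ be the law of the first move of $\pi$ from $s$, and let $\pi^{s'}$ be its continuation after moving to $s'$. Then
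\[
V^\pi_\gamma(s)=\sum_{s'}p(s')\bigl[r(s,s')-\log p(s')+\gamma V_\gamma^{\pi^{s'}}(s')\bigr].
\]
Take $p\propto e^{r(s,\cdot)+\gamma V_\gamma}$ on a finite set of children, with nearly optimal continuations. This shows that $V_\gamma(s)\ge\Lambda(s):=\log\sum_{s'}e^{r(s,s')+\gamma V_\gamma(s')}$. So $\Lambda$ is finite, and
\[
\pi_\gamma(s'\mid s)=e^{r(s,s')+\gamma V_\gamma(s')-\Lambda(s)}
\]
is a policy that is positive on every edge. The first-step formula becomes
\begin{equation}\label{eq:gap}
\Lambda(s)-V^\pi_\gamma(s)=\KL\bigl(p\,\|\,\pi_\gamma(\cdot\mid s)\bigr)+\gamma\sum_{s'}p(s')\bigl[V_\gamma(s')-V_\gamma^{\pi^{s'}}(s')\bigr].
\end{equation}
Both terms on the right are nonnegative. Hence $V_\gamma=\Lambda$.

Let $\pi_j$ be policies with $V_\gamma^{\pi_j}(s_0)\to V_\gamma(s_0)$. By \eqref{eq:gap}, their first moves converge in law to $\pi_\gamma(\cdot\mid s_0)$. As this law is positive, their continuations are again maximizing sequences. By induction, the probability of each finite history under $\pi_j$ tends to its probability under $\pi_\gamma$. Applied to a constant sequence, this shows that only $\pi_\gamma$ can be optimal.

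To see that it is optimal, let $\Sigma_k$ be the set of possible histories $X_{0:k}$ from $s_0$. Let $\mu(\sigma)$ be the exponential of the total reward of $\sigma$. Then
\[
V^\pi_\gamma(s_0)=\sum_{k\ge1}\beta_k\sum_{\sigma\in\Sigma_k}\Prob^\pi_{s_0}(\sigma)\log\frac{\mu(\sigma)}{\Prob^\pi_{s_0}(\sigma)} .
\]
Each inner term is continuous in $\Prob^\pi_{s_0}(\sigma)$ and at most $\mu(\sigma)$. Also, $\sum_{\sigma\in\Sigma_k}\mu(\sigma)\le\cZ+\|\phi\|_1$. The reverse Fatou lemma gives $V_\gamma^{\pi_\gamma}(s_0)\ge\lim_jV_\gamma^{\pi_j}(s_0)$.

\paragraph{Step 3: the bias.}
The rewards along $\tau\in\cT$ sum to $\log(\cZ\cP(\tau))$. Multiplying the probabilities $\pi_\gamma$ along $\tau$, and then using \eqref{eq:Vg} and \eqref{eq:a}, we get
\begin{align*}
\log\frac{\cP(\tau)}{\Prob^{\pi_\gamma}_{s_0}(\tau)}
&=V_\gamma(s_0)-\log\cZ+(1-\gamma)\sum_{t=1}^{n_\tau}V_\gamma(s_t)\\
&\le\eta+(1-\gamma)\sum_{t=1}^{n_\tau}\frac{a(s_t)}{\cF(s_t)}+(1-\gamma)D(\tau).
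\end{align*}
Under $\cP$, the expected number of visits to $s$ is $\cF(s)/\cZ$. So the middle term of the last line has mean at most $\eta$, by \eqref{eq:a}. Since $\cP$ is concentrated on $\cT$,
\[
\TV\bigl(\Prob^{\pi_\gamma}_{s_0},\cP\bigr)=\E_{\tau\sim\cP}\Bigl[\Bigl(1-\frac{\Prob^{\pi_\gamma}_{s_0}(\tau)}{\cP(\tau)}\Bigr)^+\Bigr].
\]
Now \eqref{eq:disc} follows from $1-e^{-x-y}\le x+\min\{1,y\}$ for $x,y\ge0$. Every $D(\tau)$ is finite, so dominated convergence gives the limit as $\gamma\to1$. The last bound of the theorem follows by dropping the minimum and counting visits. \qed

\subsection{Proof of Proposition~\ref{prop:cont}}\label{app:cont}

Relations \eqref{eq:L}--\eqref{eq:term} hold for densities by Tonelli's theorem. The function $U$ is measurable. Since $B\phi<\infty$, dominated convergence gives $U=\min(\phi,BU)$, so $U$ satisfies \eqref{eq:sub}.

We replace Step~1 of Appendix~\ref{app:main}, where the supremum $v$ need not be measurable. We claim that for all $m,k\ge0$,
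\[
\E\Bigl[\min_{m\le T\le m+k}L_T\phi(X_T)\Bigm|X_{0:m}\Bigr]\le L_mu_k(X_m).
\]
The case $k=0$ is an equality. Assume the claim for $k$. The left side for $k+1$ is at most $L_m\phi(X_m)$. It is also at most $\E[L_{m+1}u_k(X_{m+1})\mid X_{0:m}]\le L_mBu_k(X_m)$. This proves the claim, and letting $k\to\infty$ gives \eqref{eq:key}.

Steps 2--4 use only \eqref{eq:flow}, \eqref{eq:sub} and \eqref{eq:L}--\eqref{eq:key}. They apply as written, with the probabilities of finite paths read as densities. This proves the first assertion.

Let $b(y)$ be the probability that the backward walk from $y$ reaches $s_0$. Since $\nu(\{s_0\})=1$, Tonelli's theorem gives $N\psi(s_0)=\int b\psi\,d\nu$ for $\psi\ge0$. If $\phi$ is integrable, then $\sum_kB^k\phi(s_0)<\infty$, so $H(s_0)=0$. If $\PB$ is proper, then $b\cR=\cR$ almost everywhere, so $W(s_0)=\cF(s_0)=\cZ$. By \eqref{eq:law}, the optimal policy terminates in a measurable set $A$ with probability $N(\ind_A\cR)(s_0)/\cZ=\int_A\cR\,d\nu/\cZ$. \qed

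\end{document}
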